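# The Limits of Mask Design in Linear Mask-Based Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Wang and Kluger model mask-based pretraining as least squares trained on masked inputs and tested on clean ones, and they improve it by randomizing the masking ratio (R²MAE). We determine how far such improvements can go, relative to tuned nonnegative ridge regression on unmasked data. We consider Gaussian data with any well-conditioned covariance in the proportional regime. Masks are independent of the data and, given their ratios or pattern laws, independent across coordinates. Training uses weight decay, or is ridgeless, overparametrized and nondegenerate.

With one mask per sample, no law or schedule of ratios beats ridge by more than 0.2698 times the null risk. The masked risk can approach zero only if the ridge risk is at most 1/4 of the null risk. With $K$ independent masks per sample, this threshold becomes $(K/(K+1))^2$, and we find the whole optimal frontier between the two risks. Fixed ratios on spiked models show that these bounds are sharp.

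Designing the $K$ masks jointly does much better. In the threshold, $K$ is replaced by the largest entry sum of the inverse of a $K\times K$ zero-one matrix, which is $K^{(1/2+o(1))K}$. This too is sharp.

## 1 Introduction

Mask-based pretraining leaves many choices open: the masking ratio, its variation during training, and the number of masks applied to each sample. Dong, Wang and Kluger [1] introduced a linear model for studying such choices. For a spiked covariance, they showed that a suitable ratio can nearly cancel the bias of the minimum-norm interpolator. In simulations, a random ratio often did better still. They left the analysis of random ratios and of multi-epoch training open.

Their findings raise two questions:

- (**Size of the benefit**) Over all covariances, signals and ratio laws, how much can masking gain over ordinary regularized regression?
- (**Room for better schemes**) Do random ratios, repeated masking or a new design increase this largest gain?

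The risk curves in [1] do not settle either question. A sample is used only when its target is masked, so their left endpoint corresponds to having no data. We compare instead with tuned ridge regression on all the unmasked samples. Under the assumptions of Section 3.1, our contributions are as follows.

1. We show that every masking scheme is matched or beaten by a scalar multiple of a ridge estimator.
2. For $K$ independent masks per sample, we find the optimal lower bound on the masked risk in terms of the ridge risk. It covers all ratio laws and schedules, and fixed ratios approach it.
3. For one mask with ratio at most $p$, we show that the masked risk can approach zero only if the normalized ridge risk is at most $p^4/(1+p^2)^2$. This constant is sharp.
4. We construct coupled masks that exceed the limits of independent resampling. To reach arbitrarily small risk on some problem where ridge explains at most a fraction $\varepsilon$ of the signal, about $2/\varepsilon$ independent masks are necessary and sufficient. For coupled masks, the number is about $2\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

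## 2 Related works

**Solvable models of mask pretraining.** The limiting formulas in [1] concern one mask, a fixed ratio, and isotropic or rank-one spiked covariance. Wortsman et al. [2] analyze ridge prediction of each coordinate from all the others, which is the kind of baseline we use. Medina Moreira, Bardone and Zdeborová [3] prove that a one-unit masked autoencoder can recover a feature that PCA misses. They also give replica predictions for $K$ independent masks. These works evaluate particular schemes, whereas we optimize over both schemes and data models.

**Masking as regularization.** The connection of dropout and zero imputation with diagonal ridge penalties is well established [4–6]. Morisset, Durmus and Hardy [7] derive deterministic equivalents for losses averaged over augmentations. Our risk calculation uses the standard leave-one-out resolvent method, as in [7, 8]. It serves as a tool, and its unmasked case is the known ridge formula [9, 10].

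**Undoing implicit shrinkage.** Interpolators can be over-regularized, so that the best ridge penalty is negative [10, 11]. Closest to the mechanism here, Freeman [12] shows that multiplying the interpolator by a constant greater than one can reduce its risk. There the constant is a free parameter. We show that masking supplies such a constant implicitly, subject to a budget, and we determine that budget.

**Zero-one matrices.** For coupled masks we use Jacobi's representation of least-squares solutions (see [13]) and the theorem of Alon and Vu [14] on zero-one matrices with large inverses.

## 3 Lower bounds for mask-based pretraining in high-dimensional linear models

### 3.1 Reduced linear model with several views

The $n$ samples are independent, with
$$x_i\sim N(0,\Sigma),\qquad y_i=x_i^\top\beta+\sigma\omega_i,$$
where $x_i\in\mathbb R^d$ and $\omega_i\sim N(0,1)$ is independent noise. Let $D=\operatorname{diag}(\Sigma)$. The test risk on clean inputs is $L(\beta')=\|\beta'-\beta\|_\Sigma^2$. We normalize $\|\beta\|_\Sigma=1$, so the null predictor has risk 1.

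**Masking schemes.** A $K$-view scheme assigns to each sample a law on $\{0,1\}^K$, by any rule independent of the data. Each of the $d+1$ coordinates of $(x_i,y_i)$ independently draws a pattern from that law. The pattern lists the views in which the coordinate is visible. As in [1], a view is used only if it hides the target $y_i$.

The views are *independent* if every assigned law is a product law. Arbitrary laws give *coupled* views. The case $K=1$ includes fixed ratios, R²MAE and ratio schedules. Independent views describe resampling the mask $K$ times and fitting the pooled data.

We condition on the assigned laws and the target patterns. All statements hold for almost every realization of these. Sample $i$ then has $k_i\le K$ used views, which form the rows of
$$X_i=Z_i\operatorname{diag}(x_i),\qquad Z_i\in\{0,1\}^{k_i\times d}.$$
The columns of $Z_i$ are i.i.d. Write $q_i$ for their mean, $\Gamma_i$ for their covariance, and $M_i=\Gamma_i+q_iq_i^\top$. The estimator is
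$$\hat\beta_\lambda=\arg\min_{\beta'}\ \frac1n\sum_i\|y_i\mathbf 1-X_i\beta'\|^2+\lambda\|\beta'\|^2,$$
with $\hat\beta_0=\lim_{\lambda\downarrow0}\hat\beta_\lambda$.

**Assumption 1.** The numbers $K,\sigma,\lambda$ are fixed, $d/n\to\gamma\in(0,\infty)$, and $C^{-1}I\preceq\Sigma\preceq CI$ for some constant $C$. If $\lambda=0$, there is also a constant $c_0>0$ such that $\sum_i k_i\le(1-c_0)d$ and $M_i\succeq c_0I$ for all $i$ and all large $n$.

For one view with ratios bounded away from 1, the last condition is the overparametrized regime of [1]. Assumption 1 is in force throughout. None of our limiting bounds depends on $C,c_0,\gamma,\sigma$ or $\lambda$.

**Limit risks.** A number $\rho$ is a *limit risk* if $L(\hat\beta_\lambda)\to\rho$ in probability along a subsequence. We show that every subsequence has a further subsequence with such a limit. Hence a lower bound on all limit risks holds, up to any fixed error, with probability tending to one. Since $L\ge0$, it also holds for the conditional risk used in [1].

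**The baseline.** Let $\hat\beta^T$ minimize $\frac1n\sum_i(y_i-x_i^\top\beta')^2+\beta'^\top T\beta'$. The tuned ridge risk is
$$r=\inf_{\lambda_1>0,\ \lambda_2\ge0}\ \liminf_{n\to\infty}\mathbb E\,L(\hat\beta^{\lambda_1I+\lambda_2D})\ \le 1.$$
When the features have equal variances, this is ordinary ridge regression. Define $r_{\rm sc}$ in the same way, with a further infimum over scalar multiples of the estimator.

**Sharpness.** We call $(\rho_0,r_0)$ *approachable* by a class of schemes if, for every $\delta>0$, some model and some scheme in the class have $r\ge r_0-\delta$ and all limit risks at most $\rho_0+\delta$. We also require that the example have equal feature variances, $\lambda=0$, and the same pattern law for every sample.

### 3.2 Masking is dominated by rescaled ridge regression

**Theorem 1 (Domination).** *For every scheme, independent or coupled, and every fixed $t\in\mathbb R$, each limit risk of $t\hat\beta_\lambda$ is at least $r_{\rm sc}$.*

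The proof is in Appendix A.2. The masked estimator has the same asymptotic mean as a multiple of a ridge estimator, and at least as much variance. Thus, once both methods may be rescaled, masking has no advantage in this model. It remains to find how much rescaling the masks can supply.

### 3.3 The optimal frontier for general covariance

For $\Lambda\ge1$ and $\rho\ge0$, define
$$\Psi_\Lambda(\rho)=\max_{\substack{\alpha,x,V\in[0,1]\\ 1-\alpha+\alpha(1-x)^2+V\le\rho}}\ \ \min_{0\le\theta\le1/\Lambda}\left\{1-\alpha+\frac{\alpha}{(1+\theta x)^2}+\theta^2V\right\}.\tag{1}$$
In the extremal models, $\alpha$ is the share of the signal on a spike, $x$ is the fraction of that component recovered by masking, and $V$ is the masked variance. The minimum over $\theta$ is the tuning of ridge.

**Theorem 2 (Independent views).**

*(a) Every limit risk $\rho$ of a scheme with $K$ independent views satisfies $r\le\Psi_K(\rho)$.*

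*(b) For every $\rho\in[0,1]$, the pair $(\rho,\Psi_K(\rho))$ is approachable by $K$ independent views with one fixed masking ratio.*

**Corollary 1 (Explicit bounds).**

*(i) $\Psi_\Lambda(0)=(\Lambda/(\Lambda+1))^2$.*

*(ii) For $\Lambda\ge3$ and $\rho\le1$, $\Psi_\Lambda(\rho)=\Lambda^2/(\Lambda+1-\sqrt\rho)^2$. Hence, for $K\ge3$ independent views and $r>0$,*
$$\sqrt\rho\ \ge\ K+1-\frac K{\sqrt r}.$$

*(iii) For one view,*
$$r-\rho\le\tau^{-2}-\tau^{-6}=0.26976\ldots,$$
*where $\tau$ is the real root of $\tau^3=\tau^2+\tau+1$. This constant is optimal.*

The proofs are in Appendices A.3, A.4 and A.6. Random ratios may beat fixed ones on a given problem, as observed in [1]. Theorem 2 shows that they do not move the frontier over all problems. The extremal examples for Corollary 1 use the covariance of [1], the identity plus a delocalized rank-one spike.

### 3.4 Large gains require large masking ratios

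The examples for Theorem 2 take the ratio close to 1. The next result, proved in Appendix A.5, gives the effect of a cap.

**Theorem 3 (Bounded ratios).** *Suppose that $K=1$ and that all masking ratios are at most $p\in(0,1)$. Then every limit risk satisfies*
$$\sqrt r\le\frac{p^2}{1+p^2}+\frac{\sqrt\rho}{p}.$$
*The pair $\big(0,\ p^4/(1+p^2)^2\big)$ is approachable with the fixed ratio $p$.*

For example, masking at ratios up to 15% can remove all of the error only if ridge already explains 99.95% of the signal.

## 4 Coupled masks go beyond resampling

Suppose that weights $h\in\mathbb R^K$ satisfy $h^\top z=1$ for every pattern $z$ that the scheme uses. The corresponding weighted sum of the $K$ views of $x_i$ is then $x_i$ itself. An estimator that fits the label $y_i$ on all the views must therefore satisfy
$$x_i^\top\hat\beta=(\mathbf 1^\top h)\,y_i.$$
In effect, the masks multiply the label by $\mathbf 1^\top h$.

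Partitioning the coordinates among the views gives the multiplier $K$. Overlapping views can give more. For $K=6$, use the patterns
$$\{1\},\quad\{2\},\quad\{3\},\quad\{1,2,3,4\},\quad\{4,5\},\quad\{4,6\}.$$
Then $h=(1,1,1,-2,3,3)$, and the multiplier is 7. In general, define
$$\Lambda_K=\max\{\mathbf 1^\top A^{-1}\mathbf 1:\ A\in\{0,1\}^{K\times K}\text{ invertible}\}.$$
Given a maximizer $A$ and a small $\eta>0$, our scheme is the following.

> *With probability $1-\eta$, hide a coordinate in every view. Otherwise, give it a uniformly random row of $A$ as its pattern.*

**Theorem 4 (Coupled views).**

*(a) For any $K$-view scheme, each limit risk $\rho<1$ satisfies $r\le\max\{\Psi_{\Lambda_K}(\rho),\ \rho/(1-\rho)\}$. If $\rho\le1/4$, then $r\le\Psi_{\Lambda_K}(\rho)$.*

*(b) For every $\rho\in[0,1]$, the pair $(\rho,\Psi_{\Lambda_K}(\rho))$ is approachable by the scheme above.*

*(c) $\Lambda_K=K^{(1/2+o(1))K}$.*

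The coupled frontier is therefore exact for $\rho\le1/4$. Table 1 collects the thresholds at zero risk.

**Table 1.** Supremum of the ridge risks compatible with arbitrarily small masked risk.

| Scheme | Threshold |
|---|---|
| One view, ratios at most 15% | $0.00048\ldots$ |
| One view, ratios at most 75% | $0.1296$ |
| One view, any ratios | $1/4$ |
| $K$ independent views | $(K/(K+1))^2$ |
| $K$ coupled views | $(\Lambda_K/(\Lambda_K+1))^2$ |

**Corollary 2 (Number of views).** *Consider the least $K$ such that, for every $\delta>0$, some model with $r\ge1-\varepsilon$ has a $K$-view scheme with a limit risk at most $\delta$. As $\varepsilon\to0$, this number is*
$$\frac{2+o(1)}{\varepsilon}\quad\text{for independent views},\qquad \frac{(2+o(1))\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\quad\text{for coupled views}.$$

## 5 Conclusions

In the Gaussian linear model studied here, any advantage of masking over ridge regression can be reproduced by one scalar. The mask design sets a budget for that scalar. The budget is 1 for a single mask under any ratio law, $K$ for $K$ independent masks, and $\Lambda_K$ for $K$ coupled masks.

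**Limitations.** We do not treat nonlinear networks, data-dependent masks or spatially correlated masks. The examples take $\gamma$ large after $n\to\infty$, at fixed $K$. They establish the extremal constants and make no claim about practical model sizes. We do not claim that the coupled bound is exact for all $\rho>1/4$.

## Appendix A. Additional theoretical results and proofs

We pass to subsequences whenever needed to make bounded quantities converge. Write $\langle\cdot\rangle$ for the limit of an average over the $n$ samples, where samples with $k_i=0$ contribute zero. Write $\operatorname{tr}$ for the limit of $n^{-1}\operatorname{Tr}$. The symbols $O_*$ and $o_*$ denote bounds that hold in every fixed moment, uniformly in $i$.

### A.1 Statement and proof of technical lemmas

**Lemma 1 (Moments).** *For deterministic $A$ and symmetric $\Omega$,*
$$\mathbb E[y_iX_i]=q_i(\Sigma\beta)^\top,\qquad \mathbb E[X_i^\top\Omega X_i]=(q_i^\top\Omega q_i)\Sigma+\operatorname{Tr}(\Omega\Gamma_i)D,$$
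$$X_iAX_i^\top=\operatorname{Tr}(\Sigma A)\,q_iq_i^\top+\operatorname{Tr}(DA)\,\Gamma_i+O_*(\sqrt n\,\|A\|).$$
*Also $\|X_i\|=O_*(\sqrt n)$, and $X_ih=O_*(\|h\|)$ for deterministic $h$.*

*Proof.* The means follow from the independence of the columns of $Z_i$. The last two bounds are Gaussian moment bounds given $Z_i$.

Given $Z_i$, an entry of $X_iAX_i^\top$ is a Gaussian quadratic form whose matrix has Frobenius norm $O(\sqrt n\|A\|)$. Its fluctuation therefore has the stated order. Its conditional mean is $z^\top(A\odot\Sigma)z'$ for two rows $z,z'$ of $Z_i$. Changing column $j$ changes this mean by at most
$$\sum_l(|A_{jl}|+|A_{lj}|)|\Sigma_{jl}|\le2\|A\|\|\Sigma\|.$$
McDiarmid's inequality completes the proof. ∎

Let $\hat\beta^{(i)}$ be the estimator with the $i$th term of the loss deleted, and put $e_i=y_i\mathbf 1-X_i\hat\beta^{(i)}$.

**Lemma 2 (Mean and variance).** *Let $\lambda>0$. Along a further subsequence of any subsequence, there are $a,b\ge0$ with the following properties. Set*
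$$\Omega_i=(I+aq_iq_i^\top+b\Gamma_i)^{-1},\qquad u_i=q_i^\top\Omega_iq_i,\qquad v_i=q_i^\top\Omega_i\mathbf 1,$$
$$u=\langle u_i\rangle,\quad v=\langle v_i\rangle,\quad \mu=\langle\operatorname{Tr}\Omega_i\Gamma_i\rangle,\quad Q=(u\Sigma+\mu D+\lambda I)^{-1},\quad\bar\beta=vQ\Sigma\beta.$$
*Then $a=\operatorname{tr}\Sigma Q$, $b=\operatorname{tr}DQ$, $\|\mathbb E\hat\beta-\bar\beta\|\to0$, and*
$$\mathcal V:=\lim\mathbb E\|\hat\beta-\bar\beta\|_\Sigma^2=\xi\operatorname{tr}(\Sigma Q\Sigma Q)+\zeta\operatorname{tr}(DQ\Sigma Q),\tag{2}$$
*where $\xi=\langle\mathbb E(q_i^\top\Omega_ie_i)^2\rangle$ and $\zeta=\langle\mathbb E\,e_i^\top\Omega_i\Gamma_i\Omega_ie_i\rangle$. For each $t$, $L(t\hat\beta)-L(t\bar\beta)\to t^2\mathcal V$ in mean square.*

*Proof.* Let $R=(n^{-1}\sum_iX_i^\top X_i+\lambda I)^{-1}$, and let $R_i$ omit sample $i$. Put $N_i=X_iR_iX_i^\top/n$ and $\hat e_i=y_i\mathbf 1-X_i\hat\beta$. The Woodbury identity and the normal equations give
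$$RX_i^\top=R_iX_i^\top(I+N_i)^{-1},\qquad \hat e_i=(I+N_i)^{-1}e_i,\qquad \hat\beta-\hat\beta^{(i)}=\tfrac1nR_iX_i^\top\hat e_i.\tag{3}$$
Comparing the loss with its value at zero shows that $\hat\beta$ and $\hat\beta^{(i)}$ are $O_*(1)$. Hence $e_i,\hat e_i=O_*(1)$ and $\hat\beta-\hat\beta^{(i)}=O_*(n^{-1/2})$.

*Traces.* Let $A$ be deterministic with bounded norm, and let $\bar R=\mathbb ER$. Deleting a sample changes $\operatorname{Tr}(AR)$ by at most $K\|A\|/\lambda$. McDiarmid's inequality and Lemma 1 therefore give
$$\tfrac1nX_iAR_iX_i^\top=\tfrac1n\operatorname{Tr}(\Sigma A\bar R)\,q_iq_i^\top+\tfrac1n\operatorname{Tr}(DA\bar R)\,\Gamma_i+o_*(1).\tag{4}$$
Define $a=\operatorname{tr}\Sigma\bar R$ and $b=\operatorname{tr}D\bar R$. Then $(I+N_i)^{-1}=\Omega_i+o_*(1)$. Substitute (3) and (4) into
$$\operatorname{Tr}A=\lambda\operatorname{Tr}(AR)+\tfrac1n\sum_i\operatorname{Tr}(X_iARX_i^\top)$$
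and take expectations. This yields $\operatorname{Tr}A=\operatorname{Tr}(Q^{-1}A\bar R)+o(n)$. Replacing $A$ by $QA$ gives $\operatorname{Tr}A(\bar R-Q)=o(n)$. This proves the equations for $a,b$, and lets us replace $\bar R$ by $Q$ in (4).

*Mean and variance.* Let $h=A\hat\beta+h_0$ and $h_i=A\hat\beta^{(i)}+h_0$, where $h_0$ is deterministic and bounded. The normal equations read $\lambda\hat\beta=n^{-1}\sum_iX_i^\top\hat e_i$. By (3),
$$\lambda h^\top\hat\beta=\frac1n\sum_i\hat e_i^\top X_ih_i+\frac1n\sum_i\hat e_i^\top\Big(\tfrac1nX_iAR_iX_i^\top\Big)\hat e_i.$$
Since $X_ih_i=O_*(1)$, we may replace $\hat e_i$ by $\Omega_ie_i$ in both sums. In the first sum, integrate over sample $i$ using Lemma 1, and then replace $\hat\beta^{(i)}$ by $\hat\beta$. Its expectation is $\mathbb E\,h^\top(v\Sigma\beta-(u\Sigma+\mu D)\hat\beta)+o(1)$. Applying (4) to the second sum, we obtain
$$\mathbb E\,h^\top Q^{-1}(\hat\beta-\bar\beta)=\tfrac\xi n\operatorname{Tr}(\Sigma AQ)+\tfrac\zeta n\operatorname{Tr}(DAQ)+o(1).$$
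Taking $A=0$ and arbitrary bounded $h_0$ identifies the mean. Taking $h=Q\Sigma(\hat\beta-\bar\beta)$ gives (2).

*Concentration.* By (3), the difference $L(t\hat\beta)-L(t\hat\beta^{(i)})$ equals
$$\tfrac{2t}n\,\hat e_i^\top X_iR_i\Sigma(t\hat\beta^{(i)}-\beta)+t^2\|\hat\beta-\hat\beta^{(i)}\|_\Sigma^2=O_*(1/n).$$
The Efron–Stein inequality gives $\operatorname{Var}L(t\hat\beta)=O(1/n)$. ∎

**Lemma 3 (Ridgeless limit).** *Under Assumption 1 with $\lambda=0$, there are events $\mathcal E_n$ with probability tending to one such that*
$$\mathbb E\big[\|\hat\beta_0-\hat\beta_\lambda\|^2;\mathcal E_n\big]\le C'\lambda\qquad\text{for all }\lambda>0.$$
*Consequently, limit risks of $t\hat\beta_0$ exist along further subsequences. Each is a limit, as $\lambda\downarrow0$, of limit risks of $t\hat\beta_\lambda$.*

*Proof.* Let $\Pi_i$ project onto the orthogonal complement of the views of all other samples. Its rank is at least $c_0d$. Put $J_i=X_i\Pi_iX_i^\top$. Its conditional mean is at least $C^{-1}c_0^2d\,I$. By Lemma 1 with fourth moments and a union bound, the event
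$$\mathcal E_n=\{J_i\succeq c_1nI\text{ for all }i\}$$
has probability $1-O(1/n)$ for some $c_1>0$.

On this event the stacked design $\mathbf X$ has full row rank. Indeed, $\sum_jX_j^\top\phi_j=0$ implies $J_i\phi_i=0$ for every $i$. With $\mathbf y$ the stacked labels, write $\hat\beta_0=\mathbf X^\top\phi$, where $\phi=(\mathbf X\mathbf X^\top)^{-1}\mathbf y$. The leave-one-out interpolator is $\hat\beta_0^{(i)}=(I-\Pi_i)\hat\beta_0$. Therefore $\|\hat\beta_0^{(i)}\|\le\|\hat\beta_0\|$ and $e_i=J_i\phi_i$.

Conditioning on the other samples shows that
$$\Xi=\frac1n\sum_i\frac{\|e_i\|^2}{1+\|\hat\beta_0^{(i)}\|^2}=O_*(1).$$
On $\mathcal E_n$ we have
$$n\|\phi\|^2\le c_1^{-2}\,\Xi\,(1+\|\hat\beta_0\|^2),\qquad \|\hat\beta_0\|^2=\mathbf y^\top\phi\le O_*(1)\,(1+\|\hat\beta_0\|^2)^{1/2}.$$
Thus $\|\hat\beta_0\|$ and $n\|\phi\|^2$ are $O_*(1)$ on $\mathcal E_n$. The singular value decomposition gives $\|\hat\beta_0-\hat\beta_\lambda\|^2\le n\lambda\|\phi\|^2/4$, which proves the bound.

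Finally, take a diagonal subsequence on which $L(t\hat\beta_{1/j})\to\rho_j$ for every $j$. Since $\sqrt L$ is Lipschitz, the bound makes $(\sqrt{\rho_j})$ a Cauchy sequence and gives $L(t\hat\beta_0)\to\lim_j\rho_j$ in probability. ∎

For $T=\lambda_1I+\lambda_2D$, let $S=\Sigma^{1/2}T^{-1}\Sigma^{1/2}$. Let $H$ be the limit of $n^{-1}$ times the eigenvalue counting measure of $S$. Let $G$ be the limit of its spectral measure at the unit vector $\Sigma^{1/2}\beta$. Both are supported on a compact subset of $(0,\infty)$. Define
$$f_w(s)=\frac{ws}{1+ws},\qquad d_j(w)=\int f_w^j\,dH,$$
$$B(w)=\int(1-f_w)^2dG,\qquad W(w)=\frac{(\sigma^2+B(w))\,d_2(w)}{1-d_2(w)}.$$

**Lemma 4 (Ridge path).**

*(a) The equation $\kappa w=1-d_1(w)$ is a bijection between $\kappa>0$ and those $w>0$ with $d_1(w)<1$. Along the subsequence defining $H$ and $G$,*
$$\mathbb EL(c\hat\beta^{\kappa T})\to\int(1-cf_w)^2dG+c^2W(w).$$

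*(b) If $d_1(w)<1$, $k\ge1$ and $kd_1(w)\le1$, then $d_1(kw)<1$ and $W(kw)\le k^2W(w)$.*

*Proof.* (a) The bijection follows because $d_1$ is continuous and increasing, with $d_1(0)=0$. Apply Lemma 2 to one unmasked view of $T^{-1/2}x_i$, with penalty $\kappa$. Then $\mu=\zeta=0$ and $u=v=1/(1+a)$. For $w=u/\kappa$ we have $ua=d_1(w)$, so $\kappa w=1-d_1(w)$. Equation (2) becomes $\mathcal V=(\sigma^2+B(w)+\mathcal V)d_2(w)$, that is, $\mathcal V=W(w)$.

(b) Assume $k>1$, and write $f=f_w$ and $d_2=d_2(w)$. Since $f_{kw}=kf/(1+(k-1)f)<kf$, we have $d_1(kw)<1$. Complete $kf\,dH$ to a probability measure by adding an atom at $f=0$. Jensen's inequality gives
$$d_2(kw)\le\int\frac{kf}{1+2(k-1)f}\,kf\,dH\le\frac{k^2d_2}{1+2k(k-1)d_2}.$$
Hence
$$\frac{d_2(kw)}{1-d_2(kw)}\le\frac{k^2d_2}{1+k(k-2)d_2}\le\frac{k^2d_2}{1-d_2}.$$
The claim follows because $B(kw)\le B(w)$. ∎

**Lemma 5 (Budget of one sample).** *Let $z\in\{0,1\}^k$, with $k\le K$, have mean $q$ and covariance $\Gamma$. For $0<a\le b$, put $\Omega=(I+aqq^\top+b\Gamma)^{-1}$. Then*
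$$a\,q^\top\Omega\mathbf 1\le\Lambda_K.$$
*If the coordinates of $z$ are independent, then $q^\top\Omega q\le q^\top\Omega\mathbf 1\le k/a$.*

*Proof.* In the independent case, $I+b\Gamma$ is diagonal with entries $\Delta_j=1+bq_j(1-q_j)$. The Sherman–Morrison formula gives
$$0\le a(\Omega q)_j=\frac{aq_j/\Delta_j}{1+a\sum_lq_l^2/\Delta_l}\le\frac{aq_j}{1+bq_j(1-q_j)+aq_j^2}\le1.$$
Both assertions for this case follow.

In general, let $M=\mathbb Ezz^\top$ and $h=(M+I/b)^{-1}q$. Since $M\succeq qq^\top$, we have $0\le q^\top h\le1$. Sherman–Morrison now gives
$$a\Omega q=\frac{a}{b-(b-a)q^\top h}\,h,$$
and the scalar factor lies in $(0,1]$. It suffices to prove $\mathbf 1^\top h\le\Lambda_K$.

The vector $h$ is the weighted least-squares solution of the equations $z^\top h=1$, weighted by the probabilities of the patterns, together with the equations $h_j=0$, weighted by $1/b$. Write this system as $Ah=t$, with weights $w_l$. Cramer's rule and the Cauchy–Binet formula give Jacobi's representation [13]:
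$$h=\frac{\sum_J\big(\prod_{l\in J}w_l\big)\det(A_J)^2\,A_J^{-1}t_J}{\sum_J\big(\prod_{l\in J}w_l\big)\det(A_J)^2}.$$
Here $J$ ranges over the nonsingular square subsystems. In each subsystem some coordinates are set to zero. The remaining ones, if any, solve $A'h'=\mathbf 1$ for an invertible zero-one matrix $A'$ of order at most $K$.

Appending a diagonal entry 1 to a matrix shows that $\Lambda_{j+1}\ge\Lambda_j+1$, and $\Lambda_1=1$. So every vector in this convex combination has entry sum at most $\Lambda_K$. ∎

### A.2 Proof of Theorem 1

By Lemma 3 we may take $\lambda>0$. Use Lemma 2, and define $H$ and $G$ with $T=\lambda I+\mu D$.

If $u=0$, then $v=0$, because $v_i^2\le Ku_i$. The limit risk is then at least 1, and every lower bound in this paper is immediate. So assume $u>0$ and put $c=v/u$. Then
$$\Sigma^{1/2}\bar\beta=c\,f_u(S)\Sigma^{1/2}\beta,\qquad u^2\operatorname{tr}(\Sigma Q\Sigma Q)=d_2(u),$$
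$$d_1(u)=ua=\langle a\,q_i^\top\Omega_iq_i\rangle\le\frac{aK}{1+aK}<1.$$

The average of $q_i^\top\Omega_ie_i$ over $Z_i$ is $v_iy_i-u_ix_i^\top\hat\beta^{(i)}$. Apply Jensen's inequality over $Z_i$, integrate over $(x_i,y_i)$, and replace $\hat\beta^{(i)}$ by $\hat\beta$. Applying Jensen's inequality again over $i$ gives
$$\xi\ge v^2\sigma^2+\lim\mathbb E\|v\beta-u\hat\beta\|_\Sigma^2=v^2(\sigma^2+B(u))+u^2\mathcal V.$$
The second term of (2) is nonnegative. Hence $\mathcal V\ge\big(c^2(\sigma^2+B(u))+\mathcal V\big)d_2(u)$, which means $\mathcal V\ge c^2W(u)$.

The limit risk of $t\hat\beta$ is therefore at least $F(tc)$, where
$$F(c')=\int(1-c'f_u)^2dG+c'^2W(u).\tag{5}$$
By Lemma 4(a), $F(tc)\ge r_{\rm sc}$. ∎

### A.3 Proof of the lower bounds in Theorems 2 and 4

The function $\Psi_\Lambda$ is nondecreasing, and it is upper semicontinuous by compactness. By Lemma 3 we may therefore take $\lambda>0$. The choice $(\alpha,x,V)=(1-\rho,1,0)$ shows that $\Psi_\Lambda(\rho)\ge\rho$ for $\rho\le1$. Since $r\le1$, we may assume $\rho<1$. We keep the notation of Appendix A.2, so that $F(c)\le\rho$ and $r\le F(1)$.

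**Step 1: the budget.** Every positive definite $Q$ satisfies $Q_{jj}(Q^{-1})_{jj}\ge1$. Since $T$ is diagonal,
$$u\operatorname{Tr}\big((D-\Sigma)Q\big)=\sum_j\big(Q_{jj}(Q^{-1})_{jj}-1\big)\ge0.$$
Thus $b\ge a>0$, and Lemma 5 gives
$$c\,d_1(u)=av\le\Lambda.\tag{6}$$
Here $\Lambda=K$ for independent views and $\Lambda=\Lambda_K$ in general. For independent views, Lemma 5 also gives $c\ge1$.

**Step 2: reduction to inflation.** The convex quadratic $F$ has its minimum at some $c_*>0$. If 1 lies between $c$ and $c_*$, then $r\le F(1)\le F(c)\le\rho$, and we are done.

Suppose that $c<1$ and $c_*<1$, which cannot happen for independent views. Put $m=\int f_u\,dG\le1$. Then $F(c_*)=1-mc_*$ and
$$r\le F(1)=1-2m+\frac m{c_*}\le\frac{1-mc_*}{mc_*}\le\frac\rho{1-\rho}.$$
The middle inequality is equivalent to $(1-m)(1+m-2mc_*)\ge0$.

In the remaining case, $c\ge1$ and $c_*\ge1$. Replace $c$ by $\min(c,c_*)$. This preserves (6) and $F(c)\le\rho$, and now $1\le c\le c_*$.

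**Step 3: comparison with ridge.** Put $g=cf_u$ and $V=c^2W(u)$. We claim that
$$r\le\int\frac{dG}{(1+\theta g)^2}+\theta^2V\qquad(0\le\theta\le1/\Lambda).\tag{7}$$
Let $k=\theta c$. If $k\ge1$, then $kd_1(u)\le1$ by (6). Lemma 4 gives $r\le B(ku)+\theta^2V$, and
$$1-f_{ku}=\frac{1-f_u}{1-f_u+\theta g}\le\frac1{1+\theta g}.$$
If $k<1$, then $r\le F(1)\le F(k)$, since $F$ decreases on $[0,c_*]$. In this case $0\le1-\theta g\le(1+\theta g)^{-1}$. This proves (7).

**Step 4: reduction to one spike.** Let $m_j=\int g^j\,dG$, $x=m_2/m_1$ and $\alpha=m_1^2/m_2\le1$. The condition $c\le c_*$ says that $m_2+V\le m_1$, so $x\le1$. Also
$$1-\alpha+\alpha(1-x)^2+V=F(c)\le\rho.$$
Thus $(\alpha,x,V)$ is feasible in (1).

Write $1-(1+\theta g)^{-2}=g\,h(g)$, where
$$h(g)=\frac\theta{1+\theta g}+\frac\theta{(1+\theta g)^2}$$
is convex. Jensen's inequality for the probability measure $g\,dG/m_1$ gives
$$\int\frac{dG}{(1+\theta g)^2}\le1-m_1h(x)=1-\alpha+\frac\alpha{(1+\theta x)^2}.$$
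Substituting in (7) and minimizing over $\theta$ yields $r\le\Psi_\Lambda(\rho)$.

This proves Theorem 2(a) and the first assertion of Theorem 4(a). If $K\ge2$ and $\rho\le1/4$, then $\rho/(1-\rho)\le1/3<4/9\le\Psi_{\Lambda_K}(0)$, by Corollary 1(i). For $K=1$, Theorem 2(a) applies. ∎

### A.4 Proof of sharpness in Theorems 2 and 4

Fix an integer $\ell\ge1$ and numbers $s>0$, $\nu\ge0$, $\alpha\in[0,1]$. Take $d=\ell\lceil\gamma n/\ell\rceil$. Let $\Sigma_0$ be block diagonal, with $\ell\times\ell$ blocks
$$(1-1/\ell)\mathbf 1\mathbf 1^\top+I/\ell.$$
It has unit diagonal and spectrum in $[1/\ell,\ell]$. Put $m=\operatorname{Tr}\Sigma_0^2/d=1+(\ell-1)(1-1/\ell)^2$.

Obtain $\Sigma$ from $\Sigma_0$ by changing the eigenvalue of $\varphi=\mathbf 1/\sqrt d$ to $s\gamma$. The diagonal remains constant and tends to 1. Choose an eigenvector $\varphi'\perp\varphi$, and set
$$\beta=\sqrt\alpha\,\frac{\varphi}{\|\varphi\|_\Sigma}+\sqrt{1-\alpha}\,\frac{\varphi'}{\|\varphi'\|_\Sigma},\qquad \sigma^2=\frac{\nu\gamma}m.$$

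Give every sample the same pattern law $\pi$, with positive definite second moment. Each $M_i$ is a principal submatrix of that moment, so Assumption 1 holds at $\lambda=0$ when $\gamma>K$. The frequencies of the target patterns converge almost surely. Define
$$u_i^*=q_i^\top M_i^{-1}q_i,\qquad v_i^*=q_i^\top M_i^{-1}\mathbf 1.$$

**Lemma 6 (Spiked example).** *As $\gamma\to\infty$, every ridgeless limit risk satisfies*
$$\rho\le1-\alpha+\alpha\Big(1-\frac{s\langle v_i^*\rangle}{1+s\langle u_i^*\rangle}\Big)^2+\nu\langle(v_i^*)^2\rangle+\frac{C_\pi\nu}m+o(1),\tag{8}$$
*where $C_\pi$ depends only on $\pi$. Moreover,*
$$r\ge\min_{0\le y\le1}\Big\{1-\alpha+\frac\alpha{(1+ys)^2}+\nu y^2\Big\}-o(1).\tag{9}$$

*Proof.* By Lemma 3, it suffices to prove (8) uniformly over $\lambda\in(0,1]$ and over subsequences. In Lemma 2 we have $b=\operatorname{tr}Q$, $a\ge b/\ell$, and
$$ua+\mu b+\lambda b=\gamma,\qquad ua+\mu b=\langle\operatorname{Tr}(I-\Omega_i)\rangle\in[0,K].$$
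Hence $\lambda b/\gamma\to1$ and $(u+\mu)/\lambda=O(1/\gamma)$. On $\varphi^\perp$, it follows that $\lambda Q=I+O(1/\gamma)$. A single eigenvalue does not affect $\operatorname{tr}$, so
$$\frac{\lambda a}\gamma\to1,\qquad \frac\gamma\lambda\Omega_i\to M_i^{-1},\qquad \frac{\lambda^2}\gamma\operatorname{tr}(\Sigma Q\Sigma Q)\to m,\qquad\frac{\lambda^2}\gamma\operatorname{tr}(DQ\Sigma Q)\to1.$$
The eigenvalue of $vQ\Sigma$ on $\varphi$ therefore tends to $s\langle v_i^*\rangle/(1+s\langle u_i^*\rangle)$, and its eigenvalue on $\varphi'$ tends to zero. This gives the bias terms in (8).

For the variance, write $e_i=\sigma\omega_i\mathbf 1+e_i'$, where $e_i'$ is independent of $\omega_i$. For large $\gamma$ and $n$ we have $D\preceq2\ell\Sigma$. Lemma 1 then gives $\limsup_n\max_i\mathbb E\|e_i'\|^2\le C_{K,\ell}(1+\rho)$. Substitution in (2) yields
$$\mathcal V=\nu\langle(v_i^*)^2\rangle+\frac\nu m\langle\mathbf 1^\top M_i^{-1}\Gamma_iM_i^{-1}\mathbf 1\rangle+o(1)+O\Big(\frac{1+\rho}\gamma\Big).$$
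Adding the bias and moving the term $O(\rho/\gamma)$ to the left proves (8).

For ridge, all penalties are scalar, so Lemma 4(a) applies with $T=I$. The condition $d_1(w)<1$ implies $\gamma w/(1+\ell w)<1$. Thus $y=\gamma w<\gamma/(\gamma-\ell)$. Using $W(w)\ge\sigma^2d_2(w)$, we obtain
$$B(w)+W(w)\ge\frac\alpha{(1+ys)^2}+\frac{1-\alpha+\nu y^2}{(1+\ell w)^2}.$$
Since $\ell w=O(1/\gamma)$, this proves (9). ∎

We apply the lemma to two families of pattern laws.

**Independent views.** Use the ratio $1-\eta$. A sample with $k$ used views has $v_i^*=k/(1-\eta+k\eta)$ and $u_i^*=\eta v_i^*$. All $K$ views are used with probability $(1-\eta)^K$.

**Coupled views.** Use the scheme of Section 4. With probability $1-\eta$, all views are used. In that case
$$M_i=\frac\eta KA^\top A,\qquad q_i=\frac\eta KA^\top\mathbf 1,\qquad M_i^{-1}q_i=A^{-1}\mathbf 1,$$
so $v_i^*=\Lambda_K$ and $u_i^*=\eta$. For every other set of used views, $v_i^*$ does not depend on $\eta$, and $u_i^*=O(\eta)$.

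With $\Lambda=K$ and $\Lambda=\Lambda_K$ respectively, both families satisfy
$$\langle u_i^*\rangle\to0,\qquad\langle v_i^*\rangle\to\Lambda,\qquad\langle(v_i^*)^2\rangle\to\Lambda^2\qquad(\eta\to0).$$

Let $(\alpha,x,V)$ attain the maximum in (1), and increase $x$ slightly if it is zero. Set $s=x/\Lambda$ and $\nu=V/\Lambda^2$. Choose $\eta$ small, then $\ell$ large, then $\gamma$ large. The right side of (8) is then at most $\rho+\delta$. With $y=\Lambda\theta$, the right side of (9) is at least $\Psi_\Lambda(\rho)-\delta$.

This proves Theorems 2(b) and 4(b). When $V=0$ we may take $\ell=1$, which is the spiked covariance of [1]. ∎

### A.5 Proof of Theorem 3

As before, take $\lambda>0$ and $u>0$. With one view, $u_i=q_iv_i$, so $1\le c\le1/(1-p)$. Asymptotically, at most a fraction $p$ of the samples is used. Lemma 5 therefore improves (6) to $c\,d_1(u)\le p$.

Apply Lemma 4 with $k=c/p$. With $g=cf_u$ and $V=c^2W(u)$, it gives $r\le B(ku)+V/p^2$. Since $f_u\ge(1-p)g$,
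$$0\le1-f_{ku}\le h(g):=\frac{1-(1-p)g}{1-(1-p)g+g/p}.$$
The function $h$ is convex and decreasing, with $h(0)=1$ and $h(1)=p^2/(1+p^2)$. Hence $h(g)\le h(1)+|1-g|$. Minkowski's inequality gives
$$\sqrt r\le h(1)+\Big(\int(1-g)^2dG+\frac V{p^2}\Big)^{1/2}\le h(1)+\frac{\sqrt\rho}p.$$

For sharpness, use Lemma 6 with $\ell=\alpha=1$, $\nu=0$ and $s=p^{-2}$. The fixed ratio $p$ has $\langle v_i^*\rangle=p$ and $\langle u_i^*\rangle=p(1-p)$. The bound (8) tends to zero, while (9) tends to $(1+p^{-2})^{-2}$. ∎

### A.6 Proof of Theorem 4(c) and the corollaries

**Theorem 4(c).** Cramer's rule and Hadamard's inequality give $\Lambda_K\le K^{1+K/2}$.

For the lower bound, let $\chi(k)$ be the largest absolute value of an entry of the inverse of an invertible $k\times k$ zero-one matrix. Alon and Vu [14] proved that $\chi(k)=k^{(1/2+o(1))k}$. Choose $A$ with $|(A^{-1})_{ij}|=\chi(k)$, and let $\mathbf e_j$ be the $j$th unit vector. Consider the equations
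$$h_0=1,\qquad Ah+(\mathbf 1-\mathbf e_j)h_0=\mathbf 1,\qquad h\in\mathbb R^k.$$
They force $h_i=(A^{-1})_{ij}$. Add two unknowns and two equations, where sums run over $1\le l\le k$:

- if $h_i>0$, add $h'+\sum_{l\ne i}h_l=1$ and $h''=1$;
- if $h_i<0$, add $h'+\sum_lh_l=1$ and $h''+h_i=1$.

The resulting zero-one matrix is block triangular and invertible, and the right side is $\mathbf 1$. In both cases the unknowns sum to $3+\chi(k)$. Thus $\Lambda_{k+3}\ge\chi(k)$. ∎

**Corollary 1.** (i) At $\rho=0$, the constraint in (1) forces $\alpha=x=1$ and $V=0$.

(ii) Let $\psi(\rho)=\Lambda^2/(\Lambda+1-\sqrt\rho)^2$. The choice $(\alpha,x,V)=(1,1-\sqrt\rho,0)$ gives $\Psi_\Lambda\ge\psi$. For $\Lambda\ge3$, the derivative
$$\psi'(\rho)=\frac{\Lambda^2}{\sqrt\rho\,(\Lambda+1-\sqrt\rho)^3}$$
decreases on $(0,1]$ to $1/\Lambda$. At $\theta=1/\Lambda$, the objective in (1) therefore satisfies
$$(1-\alpha)\psi(1)+\alpha\psi((1-x)^2)+V/\Lambda^2\le\psi\big(1-\alpha+\alpha(1-x)^2+V\big)\le\psi(\rho).$$

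(iii) Taking $\theta=1$ gives
$$\Psi_1(\rho)-\rho\le\max_{0\le x\le1}\{(1+x)^{-2}-(1-x)^2\}.$$
Equality holds for $\alpha=1$, $V=0$ and $\rho=(1-x)^2$ at the maximizing $x$. The derivative of the expression in braces is $2x(2-2x^2-x^3)/(1+x)^3$. The maximum is therefore at $x=\tau-1$, where $1-x=\tau^{-3}$. Now apply Theorem 2. ∎

**Corollary 2.** Put $\Lambda=K$ for independent views and $\Lambda=\Lambda_K$ for coupled views. The lower bounds and upper semicontinuity show that $(\Lambda/(\Lambda+1))^2\ge1-\varepsilon$ is necessary. The constructions show that strict inequality is sufficient. The critical value is
$$\Lambda=\frac{\sqrt{1-\varepsilon}}{1-\sqrt{1-\varepsilon}}=\frac{2+o(1)}\varepsilon.$$
For coupled views, invert $\log\Lambda_K=(\tfrac12+o(1))K\log K$. ∎
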